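# Asynchronous Federated Learning with Periodic Quadratic Clients: The Stability Threshold Is Asymptotically $2\pi/\log_2 H$

Claude

*Autonomous unpublished manuscript*

## Abstract

In the asynchronous method AsyPFL of Ma et al. (2022), each client uploads the increment of its local model with its own period. We ask how far the weights of these increments can be enlarged. For convex quadratic losses with exact gradients and a strongly convex average, let $\lambda$ be the largest eigenvalue of the sum of the clients' weighted update matrices. Synchronous aggregation is stable exactly when $\lambda<2$. For integer periods at most $H$, we prove that the asynchronous threshold is $(2\pi+o(1))/\log_2H$ as $H\to\infty$, in the worst case over the number of clients, the dimension, the periods and the starting offsets. Below the threshold we give a linear rate, and just above it we construct exponentially divergent instances. If every period equals $H$, the threshold is $(2\pi+o(1))/\ln H$, so mixing periods costs a factor of $\ln2$ in the limit. When all clients start together, as in AsyPFL, the convergence guarantee still applies, while $\lambda$ slightly above $2\pi/\ln H$ permits error amplification superpolynomial in $H$.

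**Keywords:** Federated learning; Asynchronous optimization; Stability; Lower bounds

## 1. Introduction

Federated learning trains a shared model from increments that clients compute on their own data. A synchronous server waits for every increment before applying any of them. The global update of AsyPFL (Ma et al. (2022)) avoids this wait: (i) each client receives its own communication period; (ii) it trains locally for one period; (iii) the server adds the weighted increment on arrival and returns the current model.

The weights in AsyPFL sum to one, which can be very conservative. If $M$ clients act on nearly orthogonal directions, a synchronous server can multiply their weights by a factor of order $M$ and converge that much faster. For quadratic losses, the limit of this extrapolation is set by one number, the largest eigenvalue $\lambda$ of the sum of the weighted update matrices. We call it the *gain*.

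However, a condition on the gain is hard to use without synchronization. The individual matrices do not commute, and they act at different times on different stale models. The federated analyses reviewed below rely instead on the smoothness constant of each client. This amounts to replacing the norm of a sum by a sum of norms, which can lose the whole factor $M$. We determine how much of the synchronous step size survives periodic asynchrony.

Our contributions concern convex quadratic losses, exact gradients and integer periods at most $H$, for large $H$. First, we prove linear stability whenever the average loss is strongly convex and $\lambda\le(1-\epsilon)2\pi/\log_2H$. The periods need not divide one another, and the constants do not depend on the number of clients or the dimension.

Second, we show that this condition is sharp, including its leading constant, when clients may start at different times. We construct divergent instances with $\lambda\le(1+\epsilon)2\pi/\log_2H$.

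Finally, we treat two special schedules. For a common period with arbitrary offsets, the sharp threshold is $(2\pi+o(1))/\ln H$. For clients that start together, a gain of $(1+\epsilon)2\pi/\ln H$ can amplify the error superpolynomially in $H$. Thus, even on the schedules of AsyPFL, the range of gains in our guarantee cannot be extended by more than a factor $1/\ln2+o(1)$.

## 2. Related Work

**Asynchronous Federated Learning** Aggregation of stale increments is analyzed by Nguyen et al. (2022), Toghani and Uribe (2022) and Fraboni et al. (2022). The last work takes the product of the server and local steps inversely proportional to the maximum delay. For asynchronous SGD on a common $L$-smooth objective, Koloskova et al. (2022) allow constant steps of order $1/(L\sqrt{M\tau_{\max}})$, where $\tau_{\max}$ is the maximum delay. A recent preprint (arXiv:2612.47628) improves this to order $1/(ML)$. Mahran et al. (2026) study heterogeneous workers whose fixed computation times divide one another. These works cover nonquadratic losses, but none gives a condition in terms of the gain. Synchronous server extrapolation is developed by Jhunjhunwala et al. (2023) and Li et al. (2024).

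**Asynchronous Linear Iterations** Chazan and Miranker (1969) characterize convergence under arbitrary delays through the entrywise absolute value of the iteration matrix. For positive definite systems, Avron et al. (2015) obtain guarantees by randomizing the updates. A logarithmic loss is familiar from cyclic methods without staleness (Oswald (1994)), where it affects the rate rather than stability. It comes from the logarithmic norm of triangular truncation (Kwapień and Pełczyński (1970); Angelos et al. (1992)), and our common-period example uses the same Hilbert-matrix phenomenon. We know of no earlier sharp threshold in terms of the gain for many different periods.

**Multiplier Methods** Our stability proof follows the frequency-multiplier and continuation approach of Zames and Falb (1968) and Megretski and Rantzer (1997). Testing an evolution equation against the Hilbert transform of its solution goes back to Kaplan (1966). The new ingredients are a multiplier whose phase varies with the logarithm of the frequency, and an instance showing that this multiplier is asymptotically optimal.

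## 3. Periodic Aggregation

### 3.1. Periodic Aggregation: Preliminaries and Problem Formulation

**Notations** There are $M$ clients, with losses $F_k:\mathbb R^d\to\mathbb R$ and weights $p_k>0$ summing to one. Time is counted in slots of $E$ local steps. Client $k$ has period $h_k$ and offset $\phi_k$, and it communicates at the times $\Pi_k=\{\phi_k+lh_k: l=0,1,\dots\}$. The map $T_k$ performs $h_kE$ gradient steps of size $\eta$ on $F_k$. The server step is $\alpha>0$.

**Assumption 1** *(Quadratic clients) Each $F_k$ is quadratic with Hessian $0\preceq Q_k\preceq LI$, and $\sum_kQ_k\succ0$. Gradients are exact, and $0<\eta\le1/L$.*

**Assumption 2** *(Periodic schedule) The periods and offsets are integers with $0\le\phi_k<h_k\le H$.*

No bound on gradients or on their discrepancy is assumed.

### 3.2. Periodic Aggregation: Algorithm

Starting from $\omega^0$, the server computes

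$$\omega^t=\omega^{t-1}+\alpha\sum_{k:\,t-h_k\in\Pi_k}p_k\big(T_k(\omega^{t-h_k})-\omega^{t-h_k}\big).\tag{1}$$

For $\alpha=1$ and zero offsets, this is the global update in Equations (3)–(4) of Ma et al. (2022), and $h_k$ is their staleness indicator $\pi_k$. Their personalized models do not feed back into this update.

Define the update matrices $A_k=\alpha p_k\big(I-(I-\eta Q_k)^{h_kE}\big)\succeq0$. The difference $x_t$ between two runs of (1) satisfies

$$x_t=x_{t-1}-\sum_{k:\,t\equiv\phi_k\ (\mathrm{mod}\ h_k)}A_kx_{t-h_k}\quad(t\ge1),\qquad x_t=0\quad(t<0).\tag{2}$$

If the clients share a minimizer $\omega^*$, then $x_t=\omega^t-\omega^*$ also satisfies (2). An instance is *stable* if $x_t\to0$ for every $x_0$. It *diverges exponentially* if $\limsup_t\|x_t\|^{1/t}>1$ for some $x_0$. Set

$$\lambda=\lambda_{\max}\Big(\sum_kA_k\Big),\qquad \gamma=\min\Big\{\lambda_{\min}\Big(\sum_k\frac{A_k}{h_k}\Big),\ \frac1H\Big\}.\tag{3}$$

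Assumption 1 gives $\gamma>0$. Applying the same increments synchronously multiplies $x$ by $I-\sum_kA_k$, which is stable exactly when $\lambda<2$.

### 3.3. Periodic Aggregation: Theoretical Analysis

We first state the convergence guarantee and then the examples that limit it. All proofs are in the supplemental material.

**Theorem 1** *For every $\epsilon\in(0,1)$ there are $c,C,H_0>0$, depending only on $\epsilon$, with the following property. Let Assumptions 1–2 hold with $H\ge H_0$, and suppose that either*

*(a) $\lambda\le(1-\epsilon)\,2\pi/\log_2H$, or*

*(b) all periods equal $H$ and $\lambda\le(1-\epsilon)\,2\pi/\ln H$.*

*Then, for all $t\ge0$,*

$$\|x_t\|\le C\ln(1/\gamma)\,e^{-c\gamma t}\,\|x_0\|.\tag{4}$$

The gain is proportional to $\alpha$. Hence, on every such instance, the server may use a fraction $(1-\epsilon)\pi/\log_2H$ of that instance's synchronous step limit. The next theorem shows that this fraction is best possible.

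**Theorem 2** *For every $\epsilon\in(0,1)$ and all sufficiently large $H$, there is an instance satisfying Assumptions 1–2 with*

$$\lambda\le(1+\epsilon)\,\frac{2\pi}{\log_2H}$$

*that diverges exponentially. Its losses are strongly convex and have a common minimizer.*

This construction uses many periods, nonzero offsets and a very large dimension. At a gain larger by the factor $1/\ln2$, much smaller examples exist.

**Theorem 3** *For every $\epsilon\in(0,1)$ and all sufficiently large $H$, there are instances of each of the following two kinds. Both satisfy Assumptions 1–2, have strongly convex losses with a common minimizer, and have $M,d\le H$ and $\lambda\le(1+\epsilon)\,2\pi/\ln H$.*

*(a) All periods equal $H$, and the instance diverges exponentially.*

*(b) All offsets are zero, $\gamma\ge H^{-2}$, and $\|x_t\|\ge\exp(H^{\epsilon/4})\|x_0\|$ for some $t$ and some $x_0\ne0$.*

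In part (b), a bound of the form (4) would allow amplification only by $O(\ln H)$. Table 1 collects the results.

**Table 1:** Worst-case thresholds for the gain under Assumptions 1–2, as $H\to\infty$.

| Schedule | Property | Threshold |
|---|---|---|
| Synchronous | Stability | $2$ |
| Common period $H$, any offsets | Stability | $(2\pi+o(1))/\ln H$ |
| Periods at most $H$, any offsets | Stability | $(2\pi+o(1))/\log_2H$ |
| Periods at most $H$, zero offsets | Bound (4) | Between the preceding two |

## 4. Examples and Discussion

### 4.1. Effects of the Server Step

Let $J=\lfloor M/2\rfloor$ and $b_k=(e^{2\pi ijk/M})_{j=1}^J\in\mathbb C^J\cong\mathbb R^{2J}$. Take $Q_k=b_kb_k^*/J$, $\eta=1$, $p_k=1/M$, and periods between $H/2$ and $H$. Then $\sum_kA_k=(\alpha/J)I$.

For $M\gg\log H$, the original choice $\alpha=1$ gives $\gamma$ of order $1/(MH)$. Theorem 1 permits $\alpha$ of order $M/\log H$, which improves the guaranteed rate by that factor. Theorem 3 is built from the same vectors.

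### 4.2. Effects of Noncommutativity

The logarithm does not appear when the Hessians commute. In that case $\lambda\le1$ implies $\|x_t\|\le\|x_0\|$, by a classical zero-crossing argument for scalar delay equations (compare Krisztin (1991)).

To see this, diagonalize and use induction on $t$, assuming $x_t>0$ by symmetry. If $x_0,\dots,x_{t-1}$ are all positive, then $x_t\le x_0$. Otherwise let $s$ be the last time before $t$ with $x_s\le0$. A later upload raises $x$ only if it was computed from a model downloaded by time $s$. Each client has at most one such upload, so $x_t\le\lambda|x_0|$.

### 4.3. Scope of the Results

The examples use large server steps, so they do not show divergence at $\alpha=1$. Theorem 1 covers $\alpha=1$ only when the resulting gain meets its hypothesis. If the clients have different minimizers, it controls dependence on the initialization but not the bias. We have not optimized $H_0$.

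## 5. Conclusion

For quadratic clients with periods at most $H$ and arbitrary offsets, asynchronous aggregation retains a fraction $(\pi+o(1))/\log_2H$ of the synchronous step limit, and no more in the worst case. For zero offsets, the threshold for the bound (4) is determined only up to a factor $1/\ln2$. Closing this gap and treating nonquadratic losses remain open.

## References

J. Angelos, C. Cowen, and S. Narayan. Triangular truncation and finding the norm of a Hadamard multiplier. *Linear Algebra and its Applications*, 170, 1992.

H. Avron, A. Druinsky, and A. Gupta. Revisiting asynchronous linear solvers: Provable convergence rate through randomization. *Journal of the ACM*, 62, 2015.

D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra and its Applications*, 2, 1969.

*Delay-independent constant stepsizes suffice for pure asynchronous SGD.* arXiv:2612.47628.

Y. Fraboni, R. Vidal, L. Kameni, and M. Lorenzi. A general theory for federated optimization with asynchronous and heterogeneous clients updates. arXiv:2206.10189, 2022.

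D. Jhunjhunwala, S. Wang, and G. Joshi. FedExP: Speeding up federated averaging via extrapolation. In *ICLR*, 2023.

S. Kaplan. Abstract boundary value problems for linear parabolic equations. *Annali della Scuola Normale Superiore di Pisa*, 20, 1966.

A. Koloskova, S. Stich, and M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. In *NeurIPS*, 2022.

T. Krisztin. On stability properties for one-dimensional functional differential equations. *Funkcialaj Ekvacioj*, 34, 1991.

S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

H. Li, K. Acharya, and P. Richtárik. The power of extrapolation in federated learning. In *NeurIPS*, 2024.

Z. Ma, Y. Lu, W. Li, and S. Cui. Asynchronous personalized federated learning with irregular clients. In *ACML*, 2022.

A. Mahran, A. Maranjyan, and P. Richtárik. Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity. arXiv:2605.13434, 2026.

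A. Megretski and A. Rantzer. System analysis via integral quadratic constraints. *IEEE Transactions on Automatic Control*, 42, 1997.

J. Nguyen et al. Federated learning with buffered asynchronous aggregation. In *AISTATS*, 2022.

P. Oswald. On the convergence rate of SOR: A worst case estimate. *Computing*, 52, 1994.

M. T. Toghani and C. A. Uribe. Unbounded gradients in federated learning with buffered asynchronous aggregation. arXiv:2210.01161, 2022.

G. Zames and P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6, 1968.

## Supplemental Material

### A. Conventions

Inner products are linear in the first argument. Write $e(\xi)=e^{2\pi i\xi}$ and $\hat x(\xi)=\sum_tx_te(-\xi t)$, for frequencies $\xi\in(-\frac12,\frac12]$. For sequences indexed by $\mathbb Z$, define

$$(\mathcal Lx)_t=x_t-x_{t-1}+\sum_{k:\,t\equiv\phi_k\ (\mathrm{mod}\ h_k)}A_kx_{t-h_k}.$$

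The solution of (2) satisfies $\mathcal Lx=x_0\mathbf 1_{\{t=0\}}$.

Both main proofs choose a bounded function $s(\xi)\ge0$ and use the unit complex numbers

$$m(\xi)=\frac{\sinh s(\xi)+i\,\mathrm{sgn}\,\xi}{\cosh s(\xi)},\qquad\xi\neq0.\tag{5}$$

They also use the following Riemann sum. If $G$ is bounded and Lipschitz, $\ell\to0$ and $\ell\ln J=O(1)$, then

$$\sum_{j=1}^J\frac\ell j\,G(\ell\ln j)=\int_0^{\ell\ln J}G(u)\,du+o(1).\tag{6}$$

This remains true if the denominator is replaced by $j+O(1)\ge j/2$, or if the arguments of $G$ and the endpoints are moved by $o(1)$. All asymptotic estimates refer to $H\to\infty$ with $\epsilon$ fixed. They are uniform in the periods and frequencies.

### B. Proof of Theorem 1

**Lemma 1** *Fix $\kappa\in(0,\ln2)$, or $\kappa\in(0,1)$ if all periods equal $H$. There is $c_1>0$ such that, for all large $H$, some $m$ of the form (5) has the following property. If the matrices $A_k\succeq0$ have gain at most $2\pi\kappa/\ln H$, then for every $x\in\ell^2(\mathbb Z;\mathbb C^d)$ and $\hat y=m\hat x$,*

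$$\operatorname{Re}\langle\mathcal Lx,y\rangle\ge c_1\int(|\xi|+\gamma)\|\hat x(\xi)\|^2\,d\xi.$$

**Proof.** *Step 1: the multiplier.* Put $\ell=\kappa/\ln H$. For general periods, choose $\sigma>0$ with $e^\sigma(e^\kappa-1)<1$. This is possible because $\kappa<\ln2$. Set

$$s(\xi)=\sigma+\ell\ln\min\{H,1/|\xi|\}.$$

For a common period, choose instead $\sigma,\sigma'>0$ with $\kappa e^\sigma<\tanh\sigma'$. Set $s=\sigma'$ on $|\xi|\le1/(2H)$ and $s=\sigma$ elsewhere. In both cases define

$$w(\xi)=\operatorname{Re}\big[(1-e(-\xi))\overline{m(\xi)}\big]=(1-\cos2\pi\xi)\tanh s(\xi)+\frac{|\sin2\pi\xi|}{\cosh s(\xi)}.$$

Since $s$ is bounded above and away from zero, $w(\xi)/|\xi|$ is bounded away from zero. Moreover, $1/w(\xi)=\cosh s(\xi)/(2\pi|\xi|)+O(1)$.

*Step 2: a scalar inequality.* Fix a period $h$ and a frequency $0<|\theta|<1/(2h)$. Let $\Theta$ consist of the $h$ frequencies congruent to $\theta$ modulo $1/h$. Put

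$$\zeta=e(h\theta),\qquad \nu(\xi)=\frac{2\pi\ell}{h\,w(\xi)}=\frac{\ell\cosh s(\xi)}{h|\xi|}+O(\ell/h).$$

We claim that there is a unit complex number $n$ with

$$4\operatorname{Re}(\zeta n)-\sum_{\xi\in\Theta}\nu(\xi)|m(\xi)-n|^2\ge8\delta,\tag{7}$$

where $\delta>0$ depends only on $\kappa$.

Consider general periods, and let $r=\ell\ln h\le\kappa$. On each side of zero, the members of $\Theta\setminus\{\theta\}$ are indexed by $1\le j\le h/2+O(1)$, with $|h|\xi|-j|<\frac12$ and $s(\xi)=\sigma+r-\ell\ln j+O(\ell)$. By (6),

$$S_0:=\sum_{\xi\ne\theta}\nu(\xi)=2\big(\sinh(\sigma+r)-\sinh\sigma\big)+o(1),$$

$$S_1:=\sum_{\xi\ne\theta}\nu(\xi)m(\xi)=2\big(\cosh(\sigma+r)-\cosh\sigma\big)+o(1).$$

The imaginary parts from the two sides cancel in the leading term. The terms with $\xi\ne\theta$ contribute $2S_0-2\operatorname{Re}(\bar nS_1)$ to the sum in (7).

If $h|\theta|\le\sqrt\ell$, take $n=m(\theta)$. The term $\xi=\theta$ vanishes and $\zeta=1+o(1)$. Also $\tau:=\operatorname{Re}n$ lies in $[\tanh(\sigma+r),1]$. Up to $o(1)$, the left side of (7) is

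$$4\big[\tau\cosh(\sigma+r)-\sinh(\sigma+r)\big]+4\big[\sinh\sigma-\tau(\cosh\sigma-1)\big]\ge4(1-e^{-\sigma}).$$

If $h|\theta|>\sqrt\ell$, take $n=\bar\zeta$. Now $\nu(\theta)=O(\sqrt\ell)$, so the left side is at least

$$4-2S_0-2|S_1|-o(1)=4\big[1-e^\sigma(e^r-1)\big]-o(1).$$

Both bounds are uniformly positive for large $H$.

For a common period, $S_0=2\kappa\cosh\sigma+o(1)$ and $S_1=2\kappa\sinh\sigma+o(1)$. The same two choices of $n$ give the lower bounds $4(\tanh\sigma'-\kappa\cosh\sigma)-o(1)$ and $4(1-\kappa e^\sigma)-o(1)$. This proves (7).

*Step 3: summing over clients.* For client $k$, take $h=h_k$ and define

$$z_\xi=e(\xi\phi_k)A_k^{1/2}\hat x(\xi),\qquad U_k(\theta)=\sum_{\xi\in\Theta}z_\xi,\qquad V_k(\theta)=\sum_{\xi\in\Theta}m(\xi)z_\xi.$$

Fourier inversion gives $A_k^{1/2}x_{\phi_k+lh}=\int_{|\theta|<1/(2h)}e(\theta lh)U_k(\theta)\,d\theta$, and likewise for $y$ and $V_k$. By Parseval's identity,

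$$\operatorname{Re}\langle\mathcal Lx,y\rangle=\int w\|\hat x\|^2+\sum_k\frac1{h_k}\int_{|\theta|<1/(2h_k)}\operatorname{Re}\langle U_k,\zeta V_k\rangle\,d\theta.$$

Let $R=\operatorname{Re}(\zeta n)$. By (7), $2\delta\le R\le1$, and the sum in (7) is at most $4(1-\delta)^2R$. Cauchy–Schwarz gives

$$\|V_k-nU_k\|^2\le4(1-\delta)^2R\sum_{\xi\in\Theta}\frac{\|z_\xi\|^2}{\nu(\xi)}.$$

Consequently,

$$\begin{aligned}
\operatorname{Re}\langle U_k,\zeta V_k\rangle
&\ge R\|U_k\|^2-\|U_k\|\,\|V_k-nU_k\|\\
&\ge\delta R\|U_k\|^2-\frac{\|V_k-nU_k\|^2}{4(1-\delta)R}\\
&\ge\delta^2\|U_k\|^2-(1-\delta)\sum_{\xi\in\Theta}\frac{\|z_\xi\|^2}{\nu(\xi)}.
\end{aligned}$$

The gain enters only through

$$\sum_k\frac1{h_k}\int\sum_{\xi\in\Theta}\frac{\|z_\xi\|^2}{\nu(\xi)}\,d\theta=\frac1{2\pi\ell}\int w\Big\langle\sum_kA_k\hat x,\hat x\Big\rangle\le\int w\|\hat x\|^2.\tag{8}$$

Combining these estimates yields

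$$\operatorname{Re}\langle\mathcal Lx,y\rangle\ge\delta\int w\|\hat x\|^2+\delta^2\sum_k\frac1{h_k}\int\|U_k\|^2.\tag{9}$$

The first term controls $\int|\xi|\|\hat x\|^2$. It also controls $\gamma\int\|\hat x\|^2$ over $|\xi|\ge1/(2H)$, where $\gamma\le2|\xi|$. For $|\theta|<1/(2H)$, use

$$\|z_\theta\|^2\le2\|U_k\|^2+2S_0\sum_{\xi\ne\theta}\|z_\xi\|^2/\nu(\xi),\qquad S_0=O(1).$$

Divide by $h_k$, sum over $k$ and integrate. The left side becomes at least $\gamma\int_{|\theta|<1/(2H)}\|\hat x\|^2$. By (8), the right side is at most a constant times the right side of (9). ∎

**Proof of Theorem 1.** Take $\kappa=(1-\epsilon/2)\ln2$ in case (a), and $\kappa=1-\epsilon/2$ in case (b). Choose $0<c\le c_1/2$ with $e^c(1-\epsilon)\le1-\epsilon/2$. For real $\beta\le c\gamma$, the sequence $z_t=e^{\beta t}x_t$ satisfies

$$(e^{-\beta}-1)z+\mathcal L_\beta z=e^{-\beta}x_0\mathbf 1_{\{t=0\}},$$

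where $\mathcal L_\beta$ has the matrices $e^{\beta(h_k-1)}A_k$. Their gain is at most $e^c\lambda$, so Lemma 1 applies. Their parameter $\gamma_\beta$ in (3) is positive and continuous in $\beta$, and $\gamma_\beta\ge\gamma$ for $\beta\ge0$.

Suppose that $z\in\ell^2$, and pair the equation with the sequence whose transform is $m\hat z$. Since $0\le\operatorname{Re}m\le1$, the first term contributes at least $-\max\{\beta,0\}\|z\|_{\ell^2}^2$. Hence

$$\frac{c_1}2\int(|\xi|+\gamma_\beta)\|\hat z\|^2\le e^{-\beta}\|x_0\|\int\|\hat z\|.\tag{10}$$

In particular, $\|z\|_{\ell^2}\le2e^{-\beta}\|x_0\|/(c_1\gamma_\beta)$.

The set of $\beta\le c\gamma$ with $z\in\ell^2$ is a nonempty half-line, because $x$ grows at most exponentially. It is closed by the last bound and monotone convergence. It is also relatively open. Indeed, at multiples of a common period, the last $H$ values of $z$ evolve by powers of one matrix, and any such orbit that tends to zero does so exponentially.

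Thus (10) holds at $\beta=c\gamma$. By Cauchy–Schwarz,

$$\sup_t\|z_t\|\le\int\|\hat z\|\le\frac{2\|x_0\|}{c_1}\int\frac{d\xi}{|\xi|+\gamma}\le\frac4{c_1}\ln(1/\gamma)\|x_0\|.\qquad∎$$

### C. Proof of Theorem 2

We construct Hermitian matrices and identify $\mathbb C^d$ with $\mathbb R^{2d}$. Any positive definite matrices $A_k$ arise from strongly convex losses. Take $p_k=1/M$, take $\alpha$ so large that $B_k=A_k/(\alpha p_k)\preceq I/4$, and set

$$F_k(\omega)=\tfrac12\omega^\top Q_k\omega,\qquad Q_k=\eta^{-1}\big(I-(I-B_k)^{1/(h_kE)}\big).$$

These losses have minimizer $0$ and are $L$-smooth with $L=1/(4\eta)$.

**Lemma 2** *Suppose that $A_k\succeq0$ and that some exponentially growing sequence satisfies $(\mathcal Lx)_t=0$ for all large $t$. After adding a sufficiently small positive multiple of $I$ to each $A_k$ and shifting the time origin, the instance diverges exponentially.*

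**Proof.** The matrix that advances the last $H$ values through a common period has spectral radius greater than one. This persists under small perturbations. Take an exponentially growing solution of the perturbed recursion and replace its values at negative times by zero. Then $\mathcal Lx$ has finite support. So $x$ is a finite sum of solutions of $\mathcal Lx=v\mathbf 1_{\{t=t_0\}}$ that vanish before $t_0$. One of them grows exponentially. Move the time origin to its $t_0$. ∎

The next lemma reduces the construction to scalar equations. Let $\Xi$ be a finite set of frequencies. A *group* consists of a period $h\le H$, a set $\Theta\subseteq\Xi$ on which $e(h\xi)$ has a single value $\zeta$, a mass $W>0$, and complex numbers $g(\xi)$, zero outside $\Theta$, such that

$$\sum_{\xi\in\Theta}g(\xi)=W\bar\zeta.\tag{11}$$

**Lemma 3** *Suppose that finitely many groups and numbers $\beta>0$, $\mu(\xi)>0$ and $a(\xi)\ge0$ satisfy*

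$$\big(1+\beta-(1-a(\xi))e(-\xi)\big)\mu(\xi)+\sum_{\rm groups}g(\xi)=0\qquad(\xi\in\Xi).\tag{12}$$

*Then some positive semidefinite system with periods at most $H$ has an exponentially growing solution of $\mathcal Lx=0$ and gain at most*

$$(1+\beta)^H\max_{\xi\in\Xi}\Big[a(\xi)+\frac1{\mu(\xi)}\sum_{\rm groups}\frac{h|g(\xi)|^2}W\Big].\tag{13}$$

**Proof.** Work in $\mathbb C^\Xi$ and put $z_t(\xi)=\sqrt{\mu(\xi)}\,e(\xi t)$. For each group put

$$b_t(\xi)=\frac{g(\xi)e(\xi t)}{\sqrt{W\mu(\xi)}}.$$

Since $b_{t+h}=\zeta b_t$, the matrix $b_tb_t^*$ has period $h$. Create $h$ clients of period $h$, one for each offset $\phi$, with matrices $A'=b_\phi b_\phi^*$. Distinct members of $\Theta$ differ by nonzero multiples of $1/h$ modulo one. Hence these matrices sum to $\operatorname{diag}(h|g|^2/(W\mu))$.

By (11), $b_t^*z_{t-h}=\sqrt W$, so $b_tb_t^*z_{t-h}=(g/\mu)z_t$ coordinatewise. Add one client of period one with $A'=\operatorname{diag}(a)$. Equation (12) now reads

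$$(1+\beta)z_t-z_{t-1}+\sum_{k:\,t\equiv\phi_k}A_k'z_{t-h_k}=0.$$

Thus $x_t=(1+\beta)^tz_t$ solves $\mathcal Lx=0$ for $A_k=(1+\beta)^{h_k-1}A_k'$. ∎

**Proof of Theorem 2.** *Step 1: frequencies.* Let $N=\lfloor H/2\rfloor$, and define $\ell$ by $N=\ell^{-5}2^{1/\ell}$. Then $\ell=(1+o(1))/\log_2H$. Put $\kappa=\ln2$, $\delta=\ell^2$ and $\epsilon'=\epsilon/2$. Define

$$\Xi=\Big\{\xi\in\tfrac1{H!}\mathbb Z:\ \frac1{\ell N}\le|\xi|\le\ell^4\Big\},\qquad s(\xi)=\ell\ln\frac{\ell^4}{|\xi|}\in[0,\kappa].$$

With $m$ from (5), $s=s(\xi)$ and $|n|=1$, set

$$\psi(n,\xi)=\tfrac12(n-m(\xi))\cosh s,\qquad \chi(\xi)=\cosh s-m(\xi)\sinh s=\frac{1-i\,\mathrm{sgn}(\xi)\sinh s}{\cosh s}.$$

Direct calculation gives

$$|\psi(n,\xi)|^2=-\cosh s\,\operatorname{Re}\big(\overline{m(\xi)}\psi(n,\xi)\big),\qquad \operatorname{Re}\big(\overline{m(\xi)}\chi(\xi)\big)=0.\tag{14}$$

Finally, let $\Phi(r)=(1+r-\kappa)\cosh r$, which is positive on $[0,\kappa]$.

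*Step 2: groups.* We use two kinds, corresponding to the two cases in the proof of (7).

A *slow group* is indexed by an integer $h\in(N,2N]$ and a coset of $\frac1h\mathbb Z$ in $\frac1{H!}\mathbb Z$ on which $h\xi$ is within $\delta$ of $\frac12+\mathbb Z$. Its set $\Theta$ is the intersection of this coset with $\Xi$, and

$$W=\frac{(1+\epsilon')h}{2\delta N\ell},\qquad g(\xi)=W\frac\ell{h|\xi|}\psi(-1,\xi).$$

By (6), $\sum g/W=-\int_0^\kappa e^s\,ds+o(1)=-1+o(1)$. Also $\zeta=-1+o(1)$.

A *fast group* is indexed by $\theta\in\Xi$ and an integer $h$ with $\delta\le h|\theta|\le2\delta$. Such an $h$ is at most $2\delta\ell N\le H$. Put $\Theta=\Xi\cap(\theta+\frac1h\mathbb Z)$, $r=s(\theta)$, and

$$W=\frac{\Phi(r)}\delta,\qquad g(\theta)=W\chi(\theta),\qquad g(\xi)=W\frac\ell{h|\xi|}\psi(m(\theta),\xi)\quad(\xi\ne\theta).$$

For $\xi=\theta+j/h$ with $j\ne0$,

$$h|\xi|=|j|+O(\delta),\qquad s(\theta)-s(\xi)=\ell\ln|j|+O\big(\ell\ln(1/\ell)\big).\tag{15}$$

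Therefore (6) gives

$$\sum g/W=\chi(\theta)+\int_0^r\big(m(\theta)\cosh s-\sinh s\big)\,ds+o(1)=1+o(1).$$

Here $\zeta=1+o(1)$.

In each group of either kind, multiply $g$ by a complex factor $1+o(1)$ so that (11) holds exactly.

*Step 3: the total at one frequency.* Fix $\xi\in\Xi$ and write $s=s(\xi)$. Since $|\xi|=o(\delta)$, every interval of length $\delta$ contains $(1+o(1))\delta/|\xi|$ multiples of $|\xi|$. Also $N|\xi|\ge1/\ell\to\infty$. The groups containing $\xi$ are therefore as follows.

- There are $(1+o(1))2\delta N$ slow groups.
- There are $(1+o(1))\delta/|\xi|$ fast groups with $\theta=\xi$.
- For each nonzero integer $j$ with the sign of $\xi$, and each sign of $h\xi-j$, there are $(1+o(1))\delta/|\xi|$ integers $h$ with $\delta\le|h\xi-j|\le2\delta$. Each gives a fast group with $\theta=\xi-j/h$ precisely when $s(\theta)\le\kappa$.

Put $n_r^\pm=(\sinh r\pm i)/\cosh r$. These counts, together with (15) and (6), give $\sum_{\rm groups}|g(\xi)|=O(1/|\xi|)$ and

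$$\sum_{\rm groups}g(\xi)=\frac{P+o(1)}{|\xi|},\qquad P=(1+\epsilon')\psi(-1,\xi)+\Phi(s)\chi(\xi)+\sum_\pm\int_s^\kappa\Phi(r)\psi(n_r^\pm,\xi)\,dr.$$

The real part of $P$ is

$$-\frac{1+\epsilon'}2e^s+(1+s-\kappa)+\int_s^\kappa(1+r-\kappa)\sinh(r-s)\,dr.$$

Integration by parts shows that the integral equals $e^{s-\kappa}-(1+s-\kappa)$. Since $e^{-\kappa}=\frac12$, we obtain

$$-P=\frac{\epsilon'}2e^s+i\,\mathrm{sgn}(\xi)\,Y,\qquad Y=\frac{1+\epsilon'}2+\Phi(s)\tanh s+\int_s^\kappa\Phi(r)\,dr\ge\frac12.\tag{16}$$

The same counts evaluate the sum in (13). Groups with $\theta=\xi$ contribute $O(\delta/\xi^2)=o(\ell/\xi^2)$. The others contribute

$$\frac\ell{\xi^2}\Big[(1+\epsilon')|\psi(-1,\xi)|^2+\sum_\pm\int_s^\kappa\Phi(r)|\psi(n_r^\pm,\xi)|^2\,dr+o(1)\Big].$$

By (14), the bracket equals $-\cosh s\,\operatorname{Re}(\overline{m(\xi)}P)+o(1)$. Hence

$$\sum_{\rm groups}\frac{h|g(\xi)|^2}W=\frac\ell{\xi^2}\Big(Y+\frac{\epsilon'}2e^s\sinh s+o(1)\Big).\tag{17}$$

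*Step 4: solving (12) exactly.* Take $\beta=\ell/N$, so that $\beta=o(|\xi|)$ on $\Xi$ and $(1+\beta)^H=1+o(1)$. Write $-\sum_{\rm groups}g(\xi)=X_1+iX_2$, and define

$$u=\frac{X_2}{\sin2\pi\xi},\qquad \mu(\xi)=\frac{X_1+u\cos2\pi\xi}{1+\beta},\qquad a(\xi)=1-\frac u{\mu(\xi)}.$$

Substitution verifies (12). By (16), $X_1$ is positive and of order $1/|\xi|$, while both $u$ and $\mu(\xi)$ equal $(Y+o(1))/(2\pi\xi^2)$. Moreover,

$$(1+\beta)(\mu(\xi)-u)=X_1-u(1-\cos2\pi\xi+\beta)=X_1-o(1/|\xi|)>0.$$

Thus $a(\xi)>0$ and $a(\xi)=O(|\xi|)=o(\ell)$.

Since $e^s\sinh s\le\frac32$ and $Y\ge\frac12$, Equations (13) and (17) bound the gain by

$$2\pi\ell\big(1+\tfrac32\epsilon'+o(1)\big)=\big(1+\tfrac34\epsilon+o(1)\big)\frac{2\pi}{\log_2H}.$$

Lemmas 3 and 2 complete the proof. ∎

### D. Proof of Theorem 3

Take $\lambda=(1+\epsilon/2)2\pi/\ln H$. Let $M=H$ in part (a), and $M=\lfloor H^{1-\epsilon/3}\rfloor$ in part (b). In both cases $\lambda\ln M/(2\pi)$ tends to a limit $\rho>1$. With $J=\lfloor M/2\rfloor$ and $b_u=(e(ju/M))_{j=1}^J$, set $A_u=(\lambda/M)b_ub_u^*$. Then $\sum_{u=1}^MA_u=\lambda I$. Consider

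$$y_u=y_{u-1}-A_uy_{u-M}\quad(u\ge1),\qquad y_0=(1,0,\dots,0)^\top.\tag{18}$$

In part (a), give client $k$ period $M$ and offset $k\bmod M$. Then (2) is (18), with $y_u=0$ for $u<0$.

In part (b), give client $k\in\{1,\dots,M\}$ period $N+k$ and offset zero, where $N=H-M$. Let $n=\lfloor N/M\rfloor$. For $l\le n$ we have $l(N+M)<(l+1)(N+1)$. So the first $nM$ uploads occur at distinct times and in cyclic order. For $u\le nM$, the error after upload $u$ therefore obeys (18), with $y_u=y_0$ for $u<0$.

*An unstable root.* Define

$$\Delta(z)=1+\frac\lambda Mz^M\sum_{j=1}^J\frac1{1-z\,e(-j/M)}.$$

For $0<|v|\le4$ we have $1/(1-e^{-v})=1/v+O(1)$. Thus, locally uniformly on $\operatorname{Re}w>0$,

$$\Delta(e^{-w/M})=1+\lambda e^{-w}\Big(\sum_{j=1}^J\frac1{w+2\pi ij}+O(1)\Big)\longrightarrow1-i\rho e^{-w}.$$

The limit vanishes at $w=\ln\rho+i\pi/2$. By Hurwitz's theorem, for large $H$ the function $\Delta$ has a zero $z$ with $|z|^{-M}=\rho+o(1)$.

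*The initialization excites this root.* Put

$$D=\operatorname{diag}(e(-j/M)),\qquad \tilde y_u=D^uy_u,\qquad c_u=\mathbf 1^\top\tilde y_u,\qquad v^\top=\mathbf 1^\top(I-zD)^{-1}.$$

Equation (18) becomes $\tilde y_u=D\tilde y_{u-1}-(\lambda/M)c_{u-M}\mathbf 1$. We also have $zv^\top D=v^\top-\mathbf 1^\top$ and, since $\Delta(z)=0$, $(\lambda/M)v^\top\mathbf 1=-z^{-M}$. It follows that

$$I_u=z^uv^\top\tilde y_u+\sum_{l=u-M+1}^{u-1}z^lc_l$$

is independent of $u\ge0$. With $q=z\,e(-1/M)$, its initial value is $1/(1-q)$ in part (a) and $q^{1-M}/(1-q)$ in part (b). Both have modulus at least $\frac12$.

Since $\|v\|\le\sqrt J/(1-|z|)=O(M^{3/2})$ and $|c_l|\le\sqrt J\|y_l\|$, there is $c'>0$, depending only on $\epsilon$, with

$$\max_{0\le l\le u}\|y_l\|\ge c'M^{-3/2}|z|^{-(u-M)}.$$

In part (a), this is exponential growth, and Lemma 2 applies.

In part (b), take $u=nM$. Since $n=(1+o(1))H^{\epsilon/3}$, the right side exceeds $2\exp(H^{\epsilon/4})$ for large $H$. Also $\gamma\ge\min\{\lambda,1\}/H\ge H^{-2}$. Adding a sufficiently small multiple of $I$ to each $A_k$ makes the losses strongly convex and, by continuity over this finite horizon, preserves the stated bounds. ∎
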